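# Minimax rates for high-dimensional count regression with unmodeled additive errors in the responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study sparse regression for counts when each recorded response is the true count plus an error. Given the covariates, the error is independent of the true count. Its law is unknown and may depend on the covariates arbitrarily, so every response may be wrong. For $n$ observations, $p$ covariates, sparsity $s$ and bounded linear predictors, we determine the minimax prediction rate over all designs when $\log(pn)\asymp\log(p/s)$. Put $\varepsilon^2=s\log(pn)/n$. For errors in $\{0,\dots,K\}$ with $K$ fixed, the rate is $\varepsilon$ in negative binomial regression with known size, $\varepsilon^{1/(K+1)}$ in Poisson regression, and $\varepsilon^{1/(2K+1)}$ in binomial regression with more than $K$ trials. For Poisson regression we obtain the rate under every tail bound on nonnegative errors, and hence a necessary and sufficient condition for consistency. Under a restricted eigenvalue condition we give a signal threshold for variable selection, which is of optimal order when $s\log n\lesssim\log p$. For fixed $K$, bounded designs satisfying that condition, and $n/\log(pn)$ above a power of $s$, a polynomial-time algorithm attains the negative binomial and binomial rates, and the slower rate $\varepsilon^{1/(2K+1)}$ in the Poisson case.

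**Keywords** Anomalous responses · Count errors · Minimax rate · Variable selection · High-dimensional data

## 1 Introduction

Recorded counts often include spurious events, such as duplicate records, false detections or background signal (Cameron and Trivedi 2013). The frequency of these errors may vary with the covariates. A variable that affects only the errors is then easily mistaken for one that affects the true count.

Ren et al. (2021) proposed a penalized $\gamma$-divergence method for high-dimensional generalized linear models with anomalous responses. Their aim was consistent estimation and variable selection without a model for the contamination, and their Poisson experiments use additive errors whose frequency depends on the covariates. Their proof, however, treats the score as centered at the true coefficient. With a fixed proportion of wrong responses it is generally not centered. This leaves open whether their aim can be achieved, and at what rate.

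Three lines of work bear on this question. The first models the errors or learns them from validation data (Whittemore and Gong 1991). The second removes or downweights unusual responses (Fujisawa and Eguchi 2008; She and Owen 2011; Hung et al. 2018), which does little for a count that is wrong by one or two units. The third seeks consistency at a fixed contamination level. For Gaussian means with mean-shift outliers, the optimal rates are logarithmic in $n$ (Carpentier et al. 2021; Kotekal and Gao 2024). Closest to our question, Diakonikolas et al. (2026) obtain a logarithmic minimax rate for Gaussian linear regression with arbitrary covariate-dependent outliers. They also give evidence that no efficient algorithm is consistent there. We know of no earlier rates for additive count errors with an unrestricted dependence on the covariates.

We assume that the errors are independent of the true counts given the covariates, and that the linear predictors are bounded. Our contributions are as follows.

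1. We find the minimax rates. Bounded errors permit polynomial rates even if no response is correct, except in binomial regression with too few trials. The exponent is different for the overdispersed, equidispersed and underdispersed classical count families. For Poisson regression, one formula gives the rate under any tail bound.
2. We show that replacing the $\gamma$-divergence by another loss cannot solve the problem. Every regular loss that is Fisher consistent for clean Poisson data loses that property under errors of size one.
3. For bounded errors and under further design and sample size conditions, we give a polynomial-time algorithm with a polynomial rate. It rests on an algebraic inequality that holds for every error law at once.

Several tools are borrowed. The estimator uses the tests of Le Cam (1986) and Birgé (2006), in the form given by Goldenshluger et al. (2015). Describing rates by a Hellinger modulus follows Donoho and Liu (1991). Identifying a parametric factor of a convolution is familiar from Butucea and Matias (2005), and moment functions that remove a nuisance law appear in Bonhomme (2012). Moment matching produces similar exponents for finite mixtures (Heinrich and Kahn 2018). The algorithm combines lifting (Sherali and Adams 1990), the constraints of Candès and Tao (2007), and the idea of turning an identifiability proof into a convex program (Hopkins and Li 2018; Kothari et al. 2018).

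## 2 Methodology

### 2.1 The count error model and the estimator

Let $x_1,\dots,x_n\in\mathbb R^p$ be the rows of a fixed matrix $X$, with $n,p\ge2$. We observe

$$y_i=y_i^\circ+e_i,\qquad y_i^\circ\sim f_{\theta_i},\qquad \theta_i=x_i^T\beta^*,\qquad e_i\sim P_i\in\mathcal E,\tag{1}$$

where the $2n$ variables $y_i^\circ,e_i$ are independent. The laws $P_i$ are unknown and unrelated to each other. The law $f_\theta$ has generating function $A(\lambda z)/A(\lambda)$, where $\lambda=\lambda(\theta)$ and $A$ are as follows.

| Model | $A(z)$ | $\lambda(\theta)$ | Error class $\mathcal E$ |
|---|---|---|---|
| Negative binomial, known size $r>0$, log link | $(1-z)^{-r}$ | $e^\theta/(r+e^\theta)$ | $\mathcal E_K$ |
| Poisson, log link | $e^z$ | $e^\theta$ | $\mathcal E(\tau)$ |
| Binomial, $m$ trials, logit link | $(1+z)^m$ | $e^\theta$ | $\mathcal E_K$ |

Here $\mathcal E_K$ consists of all laws on $\{0,\dots,K\}$, with $K\ge1$. For any sequence $\tau_k\in[0,1]$, the class $\mathcal E(\tau)$ consists of all laws on the nonnegative integers with $P(e\ge k)\le\tau_k$ for every $k\ge1$. The choice $\tau_k=1\{k\le K\}$ gives $\mathcal E_K$. Bounded errors of either sign reduce to $\mathcal E_K$ after a constant is added to the responses.

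We write $E_{\theta,P}$ for expectation under $f_\theta*P$, and $P(z)=\sum_lP_lz^l$ for the generating function of a generic error law. Throughout, $\lambda'=\lambda(\theta')$ and $u=\lambda'-\lambda$.

**Remark 1** Let $\psi_j(y,\theta)$ be the coefficient of $z^j$ in $z^y/A(\lambda z)$. It vanishes for $y>j$, and

$$\sum_{j\ge0}z^jE_{\theta',P}\,\psi_j(y,\theta)=\frac{R(z)P(z)}{A(\lambda')},\qquad R(z)=\frac{A(\lambda'z)}{A(\lambda z)}.\tag{2}$$

Thus $E_{\theta,P}\psi_j(y,\theta)=0$ for all $j>K$ and all $P\in\mathcal E_K$. These estimating functions are exactly unbiased whatever the error law. Their expectations can, however, vanish to high order as $\theta'\to\theta$.

In the Poisson model this information cannot be captured by a regular loss function.

**Proposition 1** *Consider the Poisson model. Let $\ell(y,\theta)$ be continuously differentiable in $\theta$ on an open interval, with $|\ell|+|\partial_\theta\ell|\le C^{y+1}$. Suppose that, for clean data and every true value in the interval, the expected loss has a strict local minimum at the true value. Then there is a true value $\theta_0$ such that, under Bernoulli$(\pi)$ errors with any $\pi\in(0,1]$, $\theta_0$ is not a local minimizer of the expected loss.*

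This covers the likelihood and every $\gamma$-divergence. We therefore compare candidates in pairs. Fix $B\ge1$ and $s\ge1$, and put

$$I=[-B,B],\qquad \Theta=\{\beta:\|\beta\|_0\le s,\ \|X\beta\|_\infty\le B\},\qquad\|v\|_n=\|v\|_2/\sqrt n .$$

Take $M=n$ in the Poisson model and $M=2K+2$ otherwise. The laws of $y\wedge M$ under $f_\theta*P$, for $P\in\mathcal E$, form a polytope $\mathcal G(\theta)$. Define

$$H^2(\theta,\theta')=\min_{g\in\mathcal G(\theta),\,g'\in\mathcal G(\theta')}\Big\{1-\sum_y\sqrt{g(y)g'(y)}\Big\}.$$

There is a function $\varphi=\varphi_{\theta,\theta'}$ on $\{0,\dots,M\}$ such that

$$\max_{g\in\mathcal G(\theta)}E_ge^{\varphi}=\max_{g'\in\mathcal G(\theta')}E_{g'}e^{-\varphi}\le1-H^2(\theta,\theta')+1/n.\tag{3}$$

Indeed, $(E_ge^\varphi+E_{g'}e^{-\varphi})/2$ is convex in $\varphi$ and linear in $(g,g')$, and its infimum over $\varphi$ is $\sum\sqrt{gg'}$. The minimax theorem gives the bound for the arithmetic mean of the two maxima. Adding a constant to $\varphi$ makes both equal to their geometric mean.

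For each support of size at most $s$, take a maximal $n^{-2}$-separated set, in the seminorm $\|X\cdot\|_\infty$, of vectors in $\Theta$ with that support. Each set has at most $(1+2Bn^2)^s$ points. Let $\mathcal N$ be their union, in any fixed order. For $\beta$ preceding $\beta'$, say that $\beta'$ *beats* $\beta$ if

$$\sum_{i=1}^n\varphi_{x_i^T\beta,\,x_i^T\beta'}(y_i\wedge M)>0,$$

and that $\beta$ beats $\beta'$ otherwise. With an empty maximum equal to zero, the estimator is

$$\hat\beta\in\operatorname*{argmin}_{\beta\in\mathcal N}\ \max\{\|X(\beta-\beta')\|_n:\beta'\text{ beats }\beta\}.$$

For variable selection at signal level $\delta$, construct $\mathcal N$ using only vectors whose nonzero entries have modulus at least $\delta$. Let $\hat S_\delta$ be the support of a point that beats every point with a different support. If there is no such point, set $\hat S_\delta=\emptyset$.

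### 2.2 Statistical properties

Let $S$ be the support of $\beta^*$. The rates are described by $\omega(\varepsilon)=\min\{1,\omega_0(\varepsilon)\}$, where

$$\omega_0(\varepsilon)=\begin{cases}\varepsilon,&\text{negative binomial},\\[2pt] \displaystyle\min_{k\ge1}\big\{k\,\tau_k^{1/k}+\sqrt k\,\varepsilon^{1/k}\big\},&\text{Poisson},\\[2pt] \varepsilon^{1/(2K+1)},&\text{binomial},\ K<m,\\[2pt] 1,&\text{binomial},\ K\ge m.\end{cases}\tag{4}$$

We use the following conditions.

**Condition 1.** $\beta^*\in\Theta$.

**Condition 2.** For some $\rho>0$, $\|Xv\|_n\ge\rho\|v\|_2$ whenever $\|v\|_1\le2\sqrt s\|v\|_2$.

**Condition 3.** The entries of $X$ are bounded by $B$ in modulus.

Condition 2 is a restricted eigenvalue condition (Bickel et al. 2009). Condition 3 is needed only for computation. The quantities $s,B,\rho$ and the class $\mathcal E$ are treated as known. Unless stated otherwise, positive constants $c,C$ depend only on $B$ in the Poisson model, so they are uniform in $\tau$. In the other models they may also depend on $K$ and on $r$ or $m$.

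**Theorem 1** *Let Condition 1 hold, and let $P_1,\dots,P_n\in\mathcal E$ be arbitrary.*

1. *For every design $X$, with probability at least $1-C/n$,*
$$\|X(\hat\beta-\beta^*)\|_n\le C\,\omega\Big(\sqrt{s\log(pn)/n}\Big).$$
*Under Condition 2 the same bound holds for $\rho\|\hat\beta-\beta^*\|_2$.*

2. *Suppose that Condition 2 holds and that*
$$\min_{j\in S}|\beta_j^*|\ge\delta:=\frac C\rho\,\omega\Big(\sqrt{(\log p+s\log n)/n}\Big).$$
*Then $\hat S_\delta=S$ with probability at least $1-C/n$.*

**Theorem 2**

1. *If $p\ge16s$ and $s\log(p/s)\le n/16$, there is a design $X$ such that every estimator $\check\beta$ satisfies*
$$\sup_{\beta^*\in\Theta,\ P_i\in\mathcal E}\Pr\Big\{\|X(\check\beta-\beta^*)\|_n\ge c\,\omega\Big(\sqrt{s\log(p/s)/n}\Big)\Big\}\ge\frac13 .$$

2. *Let $p\ge16$, and let $X$ be any matrix with entries $\pm1$. Every selection rule errs with probability at least $1/2$ for some error laws in $\mathcal E$ and some $\beta^*\in\Theta$ whose only nonzero entry equals $c\,\omega(\sqrt{\log p/n})$.*

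The error laws in Theorem 2 depend on $x_i$ only through the sign of $x_i^T\beta^*$. The function $\omega$ is nondecreasing, and $\omega(t\varepsilon)\le t\omega(\varepsilon)$ for $t\ge1$. The two theorems therefore match as follows.

**Corollary 1**

1. *Under the size conditions of Theorem 2(1), if $\log(pn)=O(\log(p/s))$, the minimax prediction rate over all designs is $\omega(\sqrt{s\log p/n})$.*
2. *Suppose that $p\ge16$ and $s\log n=O(\log p)$. For $\pm1$ designs satisfying Condition 2 with fixed $\rho$, the smallest signal permitting consistent selection has order $\omega(\sqrt{\log p/n})$.*
3. *In the Poisson model with fixed $\tau$ and $s\log(pn)/n\to0$, prediction that is consistent uniformly over designs, $\Theta$ and $\mathcal E(\tau)$ is possible if and only if*
$$\inf_{k\ge1}k\,\tau_k^{1/k}=0.\tag{5}$$

Sufficiency in Part 3 follows from (4). If (5) fails, then for small $u>0$ a Poisson$(u)$ variable $Z$ satisfies $\Pr(Z\ge k)\le u^k/k!\le(eu/k)^k\le\tau_k$ for all $k$. It is then an admissible error, so even an intercept is not identified. The remaining proofs are in the Appendix.

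### 2.3 Computation

The estimator $\hat\beta$ requires an exhaustive search. In this subsection $\mathcal E=\mathcal E_K$ for all three families, with $K<m$ in the binomial case. Constants may depend on the family, $K$, $B$ and $\rho$. Put

$$\kappa=1\quad\text{(negative binomial)},\qquad\kappa=2K+1\quad\text{(Poisson and binomial)}.$$

**Lemma 1** *There are an integer $D$ and functions $\Psi_1,\dots,\Psi_D$, depending only on the family, $K$ and $B$, with the following properties. Each $\Psi_b(y,\theta)$ is a linear combination of $\psi_{K+1},\dots,\psi_{2K+1}$ with coefficients smooth in $\theta$. For all $\theta,\theta'\in I$ and all $P\in\mathcal E_K$,*

$$\sum_{b=1}^D(\theta'-\theta)^b\,E_{\theta',P}\Psi_b(y,\theta)\ \ge\ |\theta'-\theta|^{\kappa+1}.\tag{6}$$

The multipliers in (6) do not involve $P$, and they are polynomials in the true predictor $\theta'$. It is therefore enough to make the $\Psi_b$ nearly orthogonal to monomials in $x$ of bounded degree. To obtain linear constraints, we replace each fitted predictor by a probability distribution $\nu_i$.

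Appendix B may increase $D$ by a constant, with the additional $\Psi_b$ equal to zero. For sufficiently large constants, set

$$\eta=C\sqrt{\log(pn)/n},\qquad\varrho(L)=\{C(1+L)^D(\eta L+1/n)\}^{1/(\kappa+1)}.$$

Let $\mathcal T$ be a grid in $I$ of mesh $c/n$. Given a center $\tilde\beta$ and a radius $L$, write $\tilde\theta_i=x_i^T\tilde\beta$. We seek probability vectors $\nu_1,\dots,\nu_n$ on $\mathcal T$ and homogeneous polynomials $w_a$ of degree $a=1,\dots,D$. The coefficients of $w_a$ must have $\ell_1$ norm at most $L^a$, and we require

$$\Big|\int(\theta-\tilde\theta_i)^a\,d\nu_i-w_a(x_i)\Big|\le\frac1n\qquad(1\le i\le n,\ 1\le a\le D),\tag{7}$$

$$\Big|\frac1n\sum_{i}x_i^\alpha\int(\theta-\tilde\theta_i)^a\Psi_b(y_i,\theta)\,d\nu_i\Big|\le\eta L^a+\frac1n\qquad(1\le b\le D,\ a+|\alpha|=b).\tag{8}$$

In (8), $a\ge0$ and $x^\alpha$ is a monomial of degree $|\alpha|$. This is a linear program with $O(n^2+p^D)$ variables and constraints.

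**Algorithm 1**

- **Initialization:** $\tilde\beta=0$ and $L=\sqrt sB/\rho$.
- **Repeat** $\lceil\log n\rceil+1$ times, stopping if a program is infeasible:
  1. Solve (7)–(8), and set $\bar\theta_i=\int\theta\,d\nu_i$.
  2. Replace $\tilde\beta$ by a minimizer of $\|\beta\|_1$ subject to $\|X\beta-\bar\theta\|_n\le\varrho(L)$ and $\|X\beta\|_\infty\le B$.
  3. Replace $L$ by $4\sqrt s\,\varrho(L)/\rho$.
- **Return** $\tilde\beta$.

**Theorem 3** *Let Conditions 1–3 hold, and suppose that $n\ge Cs^{D+\kappa+2}\log(pn)$. Algorithm 1 solves $O(\log n)$ convex programs of size polynomial in $n$ and $p$. For arbitrary $P_i\in\mathcal E_K$, with probability at least $1-1/n$,*

$$\|X(\tilde\beta-\beta^*)\|_n+\|\tilde\beta-\beta^*\|_2\le\delta_n:=C\Big(\frac{s\log(pn)}n\Big)^{1/(2\kappa)}.$$

*On this event, $\{j:|\tilde\beta_j|>\delta_n\}=S$ whenever $\min_{j\in S}|\beta^*_j|>2\delta_n$.*

## 3 Examples

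Write $\varepsilon=\sqrt{s\log(pn)/n}$, and let $\varepsilon\to0$ in the regime of Corollary 1(1).

### 3.1 Case 1: Bounded errors

**Table 1** Rates for errors in $\{0,\dots,K\}$, with $K$ fixed

| Model | Minimax rate | Rate in Theorem 3 |
|---|---|---|
| Negative binomial | $\varepsilon$ | $\varepsilon$ |
| Poisson | $\varepsilon^{1/(K+1)}$ | $\varepsilon^{1/(2K+1)}$ |
| Binomial, $K<m$ | $\varepsilon^{1/(2K+1)}$ | $\varepsilon^{1/(2K+1)}$ |
| Binomial, $K\ge m$ | Not identified | – |

The generating functions explain the differences. The negative binomial parameter marks a singularity on the positive axis, where $P(z)>0$. An error cannot cancel it, and the rate for clean data survives. The binomial parameter marks a zero on the negative axis, and $P$ can place its own zeros nearby. In the Poisson model, a bounded error can imitate a small Poisson variable up to order $K$.

### 3.2 Case 2: Poisson regression under tail bounds

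Table 2 follows by minimizing over $k$ in (4).

**Table 2** Minimax rates for Poisson regression, with $\ell=\log(1/\varepsilon)$

| Tail bound $\tau_k$ | Minimax rate |
|---|---|
| $\pi$ for all $k$ | $\pi+\varepsilon$ |
| $\pi\,1\{k\le K\}$, $K$ fixed | $\min\{\pi+\varepsilon,\ \varepsilon^{1/(K+1)}\}$ |
| $\exp(-k^2)$ | $\exp\{-(1+o(1))\sqrt\ell\}$ |
| $(k!)^{-a}$, $a>1$ fixed | $(\log\ell/\ell)^{a-1}$ |
| $1/k!$ | Not identified |

The first row is the usual contamination bound. The second shows that a bound on the size of the errors removes the bias, whatever their frequency. The simulated errors of Ren et al. (2021) have Poisson tails. Any tail bound containing them violates (5), so consistency in that setting requires information of another kind.

## 4 Discussion

Under (1), consistent estimation and variable selection can be achieved without a model for the errors and without a majority of correct responses. The rate depends on the tails of the errors and on the count family.

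The assumptions matter. The family must be correctly specified, and the error must be independent of the true count given the covariates. Label flipping and binomial underreporting are therefore not covered. The constants are not optimized, and Algorithm 1 is a complexity result that has not been tested numerically.

Two gaps remain. For Poisson regression, we do not know whether the minimax exponent can be attained in polynomial time when $s$ grows. For variable selection, our bounds need not match when $s\log n$ is much larger than $\log p$.

## Appendix

### Appendix A. Proofs of the statistical results

#### A1. Proof of Proposition 1

Let $F(\mu,\theta)$ be the expectation of $\partial_\theta\ell(y,\theta)$ under Poisson$(\mu)$. By the growth condition, $F$ is entire in $\mu$, and its $\mu$-derivatives are jointly continuous. Under Bernoulli$(\pi)$ errors, the derivative of the expected loss is $F+\pi\,\partial_\mu F$.

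Let $k(\theta)\ge1$ be the order of the zero of $F(\cdot,\theta)$ at $e^\theta$. It is finite for some $\theta$, since otherwise the expected loss would be constant. Choose $\theta_0$ with the smallest order $k$, and put $w=e^{\theta_0}-e^\theta$. Taylor's formula in $\mu$ about $e^\theta$ gives, for some $a\neq0$ and as $\theta\to\theta_0$,

$$F(e^{\theta_0},\theta)=(a+o(1))w^k,\qquad\partial_\mu F(e^{\theta_0},\theta)=(ka+o(1))w^{k-1}.$$

The clean expected loss has a local minimum at $\theta_0$, so $k$ is odd. Hence $F+\pi\partial_\mu F=(\pi ka+o(1))w^{k-1}$ has constant sign on a punctured neighborhood of $\theta_0$. The contaminated expected loss is therefore strictly monotone near $\theta_0$. ∎

#### A2. Proof of Lemma 1

Let $J=\{K+1,\dots,2K+1\}$ and $h_j=E_{\theta',P}\psi_j(y,\theta)$. We first construct smooth functions $\Gamma_j$ on $I^2$, vanishing on the diagonal, such that

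$$\sum_{j\in J}\Gamma_j(\theta,\theta')h_j\ge|\theta'-\theta|^{\kappa+1}\qquad\text{for all }P\in\mathcal E_K.\tag{9}$$

*Step 1: an algebraic fact.* Let $F$ be a power series with $F(0)=1$ and $VF'=aF$, where $a$ is a constant and $V$ is a polynomial of degree at most 2. Suppose that

$$FQ=N+O(z^{2K+2})$$

for polynomials $N$ and $Q\ne0$ of degree at most $K$. Comparing lowest terms shows that $N\neq0$. The expression $V(N'Q-NQ')-aNQ$ vanishes when $N$ is replaced by $FQ$, so it is $O(z^{2K+1})$. It is also a polynomial of degree at most $2K$, because the terms of degree $2K-1$ in $N'Q-NQ'$ cancel. It is therefore zero, which means that

$$N/Q\ \text{ has logarithmic derivative }\ a/V.\tag{10}$$

For $F=e^z$, no nonzero rational function satisfies (10). For $F=(1+z)^m$, it forces $N$ to be a nonzero multiple of $(1+z)^mQ$, which is impossible when $m>K$. Write $A(z)=\sum_jA_jz^j$. In both cases it follows that the square matrix $(A_{j-l})_{j\in J,\,0\le l\le K}$ is invertible. This is a classical normality property of Padé tables (Baker and Graves-Morris 1996). Denote the inverse by $(c_{lj})$.

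*Step 2: Poisson and binomial responses.* Set $\sigma=0$ and $\sigma=1$, respectively, and substitute $z=\zeta/(1-\sigma\lambda\zeta)$. Then $R(z)=A(u\zeta)$. The function $\tilde P(\zeta)=(1-\sigma\lambda\zeta)^KP(z)$ is a polynomial of degree at most $K$, and $P(1)=1$ becomes

$$\sum_{l=0}^K\tilde P_l(1+\sigma\lambda)^{K-l}=1.$$

For $j\in J$, the coefficient of $\zeta^j$ in $A(u\zeta)\tilde P(\zeta)$ is

$$\tilde h_j=\sum_{l=0}^KA_{j-l}u^{j-l}\tilde P_l .$$

Now $(1-\sigma\lambda\zeta)^Kz^k=\zeta^k(1-\sigma\lambda\zeta)^{K-k}$ has degree at most $K$ when $k\le K$, and it is always $O(\zeta^k)$. By (2), $\tilde h_j/A(\lambda')$ is thus a linear combination of $h_{K+1},\dots,h_j$ whose coefficients are polynomials in $\lambda$ and do not depend on $P$.

Inverting the matrix gives $u^{2K+1-l}\tilde P_l=\sum_jc_{lj}u^{2K+1-j}\tilde h_j$. Multiply by $u^{l+1}(1+\sigma\lambda)^{K-l}$ and sum over $l$ to obtain

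$$u^{2K+2}=\sum_{j\in J}\sum_{l=0}^Kc_{lj}(1+\sigma\lambda)^{K-l}u^{2K+2+l-j}\,\tilde h_j .$$

Every exponent of $u$ on the right is positive. Since $|u|\ge e^{-B}|\theta'-\theta|$, this proves (9).

*Step 3: negative binomial responses.* Coefficientwise, $R(z)=1+ruz/(1-\lambda z)+O(u^2)$. Uniformly in $P$, therefore,

$$A(\lambda')h_{K+1}=ru\sum_lP_l\lambda^{K-l}+O(u^2).$$

So (9) holds on a strip around the diagonal, with $\Gamma_{K+1}=C(\theta'-\theta)$ and the other multipliers equal to zero.

Next let $\theta\ne\theta'$, and suppose that $h_j=0$ for all $j\in J$. Apply Step 1 with $F=R$, $Q=P$, $V=(1-\lambda z)(1-\lambda'z)$ and $a=ru$. Then $N/P$ has logarithmic derivative

$$\frac{r\lambda'}{1-\lambda'z}-\frac{r\lambda}{1-\lambda z},$$

whose residue at $1/\lambda'$ is $-r$. But $P(1/\lambda')>0$, so this residue must be nonnegative, a contradiction.

The polytope $\{(h_j)_{j\in J}:P\in\mathcal E_K\}$ therefore misses the origin. Some constant vector $(\Gamma_j)$ makes the left side of (9) exceed $4B^2$ for every $P$. It continues to do so on a neighborhood of $(\theta,\theta')$, which we choose to avoid the diagonal. The strip and finitely many such neighborhoods cover $I^2$. A smooth partition of unity gives (9).

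*Step 4: polynomial multipliers.* Let $F$ be smooth on $I^2$ and zero on the diagonal. For every $\epsilon>0$, there are an integer $D$ and smooth functions $c_b$ such that

$$\Big|F(\theta,\theta')-\sum_{b=1}^Dc_b(\theta)(\theta'-\theta)^b\Big|\le\epsilon|\theta'-\theta|^{\kappa+1}.\tag{11}$$

To see this, expand in $\theta'$ about $\theta$ through order $\kappa$. The remainder is $(\theta'-\theta)^{\kappa+1}$ times a continuous function on $I^2$. Approximate that function uniformly by a polynomial, and expand the polynomial in powers of $\theta'-\theta$.

Apply (11) to each $\Gamma_j$, with $\epsilon$ so small that $\epsilon\sum_j|h_j|\le1/2$ uniformly. If $c_{jb}$ are the resulting coefficients, then $\Psi_b=2\sum_jc_{jb}\psi_j$ satisfies (6). ∎

#### A3. Proof of Theorem 1

**Lemma 2** *There is a constant $C_1$ such that, for all $\varepsilon\ge n^{-1/2}$ and $\theta,\theta'\in I$,*

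$$H^2(\theta,\theta')\ge\varepsilon^2\Big\{\frac{(\theta'-\theta)^2}{C_1^2\,\omega(\varepsilon)^2}-1\Big\}.$$

*Proof* Write $\omega=\omega(\varepsilon)$. By symmetry, we may assume that $\Delta=\theta'-\theta\ge C_1\omega$. Taking $C_1>2B$ ensures that $\omega<1$. It suffices to prove $H\ge\varepsilon\Delta/(C_1\omega)$. Let $g,g'$ attain the minimum defining $H$, with error laws $P,P'$. Then $\|\sqrt g-\sqrt{g'}\|_2=\sqrt2H$.

In the negative binomial and binomial models, $E_g\Psi_b(y,\theta)=0$ by Remark 1. Hence (6) gives $\Delta^\kappa\le C\|g-g'\|_1\le CH$. Since $\omega^\kappa=\varepsilon$, we get $H\ge\varepsilon\{\Delta/(C_1\omega)\}^\kappa$ for large $C_1$, which suffices.

In the Poisson model, let $k$ attain the minimum in (4). Since $\omega<1$, we have $k^k<\varepsilon^{-2}\le n$, so $k<M$. Put

$$\psi(y)=\psi_k(y,\theta)=\frac{(-\lambda)^{k-y}}{(k-y)!}1\{y\le k\},\qquad U=\sum_{l\le k}P'_l\frac{u^{k-l}}{(k-l)!}.$$

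Then $|\psi|\le e^\lambda$. By (2), $E_g\psi=e^{-\lambda}P_k\le\tau_k$ and $E_{g'}\psi=e^{-\lambda'}U$. Set $\Lambda=2e^{2B}$, which exceeds $u$. The bound $\psi(y)^2\le\lambda^{2(k-y)}/(k-y)!$ and the binomial theorem give

$$E_{g'}\psi^2\le\sum_{l\le k}P'_l\frac{(\lambda'+\lambda^2)^{k-l}}{(k-l)!}\le(\Lambda/u)^kU .$$

Write $g'-g=2\sqrt{g'}(\sqrt{g'}-\sqrt g)-(\sqrt{g'}-\sqrt g)^2$. The Cauchy–Schwarz inequality yields

$$U\le C\{\tau_k+H(\Lambda/u)^{k/2}\sqrt U+H^2\},$$

and hence

$$U\le C\{\tau_k+H^2(\Lambda/u)^k\}.\tag{12}$$

Since $k\tau_k^{1/k}\le\omega\le\Delta/C_1$, we have $\tau_k\le\{\Delta/(C_1k)\}^k\le1/2$ for $C_1\ge4B$. Also $\min(1,u)\ge c\Delta$. Therefore

$$U\ge(1-\tau_k)\frac{\min(1,u)^k}{k!}\ge\frac12\Big(\frac{c\Delta}k\Big)^k .$$

For $C_1$ large, independently of $k$, the term $C\tau_k$ in (12) is at most half of this lower bound. It follows that $H\ge(c'\Delta/\sqrt k)^k$, where $c'$ depends only on $B$. Finally, $\sqrt k\,\varepsilon^{1/k}\le\omega$ gives $H\ge\varepsilon(c'\Delta/\omega)^k$. Taking $C_1\ge1/c'$ completes the proof. ∎

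Choose $\beta^\circ\in\mathcal N$ with support $S$ and $\|X(\beta^\circ-\beta^*)\|_\infty\le n^{-2}$. On $I$, the total variation distance between $f_\theta$ and $f_{\theta'}$ is at most $C|\theta-\theta'|$. Replacing $\beta^*$ by $\beta^\circ$, with the same error laws, therefore changes any probability by at most $C/n$.

Under $\beta^\circ$, Markov's inequality, independence, (3) and Lemma 2 give, for either order of the pair,

$$\Pr(\beta\text{ beats }\beta^\circ)\le\exp\Big[1-n\varepsilon^2\Big\{\frac{\|X(\beta-\beta^\circ)\|_n^2}{C_1^2\,\omega(\varepsilon)^2}-1\Big\}\Big].\tag{13}$$

*Part 1.* Take $n\varepsilon^2=s\log(pn)$, so that $\log|\mathcal N|\le Cn\varepsilon^2$. By (13) and a union bound, for large $C_2$, with probability at least $1-1/n$ the point $\beta^\circ$ beats every point at distance at least $C_2\omega(\varepsilon)$ from it. The criterion defining $\hat\beta$ is then below $C_2\omega(\varepsilon)$ at $\beta^\circ$, and at least $C_2\omega(\varepsilon)$ at every such point. Thus

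$$\|X(\hat\beta-\beta^*)\|_n\le C_2\omega(\varepsilon)+n^{-2}\le C\omega(\varepsilon).$$

Condition 2 applies to $\hat\beta-\beta^*$ because this vector is $2s$-sparse.

*Part 2.* Take $n\varepsilon^2=\log p+s\log n$ and use the restricted net. At most $p^j(1+2Bn^2)^s$ of its points have a support differing from $S$ in exactly $j\ge1$ places. Each satisfies $\|X(\beta-\beta^\circ)\|_n^2\ge j\rho^2\delta^2$. By (13), each beats $\beta^\circ$ with probability at most $\exp\{1-C_3j(\log p+s\log n)\}$. The constant $C_3$ can be made arbitrarily large through the constant in $\delta$. The sum over all these points and all $j$ is then at most $1/n$. Outside this event, $\beta^\circ$ beats every point with another support, so $\hat S_\delta=S$. ∎

#### A4. Proof of Theorem 2

**Lemma 3** *There is $c\in(0,1)$ with the following property. For every $\varepsilon>0$ and $\delta=c\,\omega(\varepsilon)$, there are $P_\pm\in\mathcal E$ such that the laws $g_\pm=f_{\pm\delta}*P_\pm$ satisfy $\mathrm{KL}(g_-\|g_+)\le\varepsilon^2/4$.*

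*Proof* Put $\lambda=\lambda(-\delta)$ and $\lambda'=\lambda(\delta)$. We use the inequality $\mathrm{KL}\le\chi^2$.

*Negative binomial.* With zero errors, the divergence is at most $C\delta^2$.

*Binomial.* If $K\ge m$, take $P_\pm=f_{\mp\delta}$, so that $g_+=g_-$. Now let $K<m$. Solving $K$ homogeneous linear equations in $K+1$ unknowns gives polynomials $N$ and $Q\ne0$ of degree at most $K$ with

$$(1+t)^mQ(t)-N(t)=O(t^{2K+1}).$$

If $Q(0)=0$, division by $t$ contradicts Step 1 of A2 with $K-1$ in place of $K$. We may therefore take $Q(0)=N(0)=1$.

Substitute $t=uz/(1+\lambda z)$, and put $\tilde Q=(1+\lambda z)^KQ(t)$ and $\tilde N=(1+\lambda z)^KN(t)$. These polynomials have degree at most $K$ and equal $(1+\lambda z)^K+O(u)$. Their coefficients are thus positive when $c$ is small. Moreover, coefficientwise,

$$(1+\lambda'z)^m\tilde Q-(1+\lambda z)^m\tilde N=O(u^{2K+1}).$$

Take $P_+=\tilde Q/\tilde Q(1)$ and $P_-=\tilde N/\tilde N(1)$. The generating functions of $g_\pm$ are the two products above, each divided by its value at $z=1$. So the probabilities of $g_\pm$ differ by $O(u^{2K+1})$, and they are bounded below on their common support $\{0,\dots,m+K\}$. Hence $\chi^2\le C\delta^{4K+2}\le\varepsilon^2/4$.

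*Poisson.* Here $u\le3c\,\omega(\varepsilon)$. Let $P_+$ be the point mass at zero, and let $Z$ be Poisson$(u)$, so that $\Pr(Z\ge j)\le u^j/j!$. If $u^j/j!\le\tau_j$ for all $j$, the law of $Z$ is admissible and gives $g_-=g_+$.

Otherwise, let $k$ be the first index with $u^k/k!>\tau_k$, and let $P_-$ be the law of $Z\wedge(k-1)$. This law belongs to $\mathcal E(\tau)$. For small $c$ we have $k\tau_k^{1/k}\le eu\le\omega(\varepsilon)/2$. By (4), $\omega(\varepsilon)\le2\sqrt k\,\varepsilon^{1/k}$, and so

$$u\le6c\sqrt k\,\varepsilon^{1/k}.\tag{14}$$

We have $f_{-\delta}\le e^uf_\delta$ and $1\le\lambda'\le e$. With $Y\sim f_\delta$,

$$\sum_y\frac{f_{-\delta}(y-j)^2}{f_\delta(y)}\le e^{2u}\frac{j!}{\lambda'^j}E\binom{Y+j}j\le e^{2u}j!\,E2^{Y+j}\le C2^jj!\,.$$

Also $g_+=f_\delta$, and

$$g_--g_+=\sum_{j\ge k}\Pr(Z=j)\{f_{-\delta}(\cdot-k+1)-f_{-\delta}(\cdot-j)\}.$$

The triangle inequality in $L^2(1/g_+)$, the bound $k!\ge(k/e)^k$ and (14) give

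$$\sqrt{\chi^2(g_-\|g_+)}\le C\sum_{j\ge k}\frac{(\sqrt2u)^j}{\sqrt{j!}}\le C\Big(\frac{\sqrt{2e}\,u}{\sqrt k}\Big)^k\le C(6\sqrt{2e}\,c)^k\varepsilon .$$

This is at most $\varepsilon/2$ for small $c$, uniformly in $k$. ∎

We use Fano's inequality in the following form. If $N\ge16$ laws each have divergence at most $(\log N)/4$ from a common law, then any rule identifies a uniformly chosen one with probability at most $1/2$. In both parts below, a row with linear predictor $\pm\delta$ receives the error law $P_\pm$, and the common law is a product of copies of $g_+$.

*Part 2.* Take $\varepsilon^2=\log p/n$, and consider the $p$ vectors whose single nonzero entry equals $\delta$. Each divergence is at most $n\varepsilon^2/4=(\log p)/4$, so Fano's inequality applies.

*Part 1.* Let $n_0=\lfloor n/s\rfloor$ and $N=\lfloor p/s\rfloor$, so that $16\le N\le e^{n_0/8}$. By the Gilbert–Varshamov bound, there are $N$ vectors in $\{\pm1\}^{n_0}$ with pairwise Hamming distances at least $n_0/4$. Let $X$ have $s$ diagonal blocks with these vectors as columns, and pad it with zeros. The padded rows receive no error.

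Take $\varepsilon^2=\log N/n_0$. Independently in each block, choose one column uniformly and give it coefficient $\delta$. Decode each block by the nearest possible predictor vector to the corresponding part of $X\check\beta$. The other blocks are independent of the given one, so Fano's inequality shows that each decoding fails with probability at least $1/2$. Consequently, at least $s/4$ of them fail with probability at least $1/3$.

Distinct predictor vectors in a block have squared distance at least $\delta^2n_0$. Each failure thus contributes at least $\delta^2n_0/4$ to $\|X(\check\beta-\beta^*)\|_2^2$. On the above event, $\|X(\check\beta-\beta^*)\|_n^2\ge\delta^2/32$. Since $\varepsilon^2\ge s\log(p/s)/(2n)$, the result follows. ∎

### Appendix B. Proof of Theorem 3

*Step 1: a pointwise inequality.* Put $\Phi(y,\theta,\theta')=\sum_b(\theta'-\theta)^b\Psi_b(y,\theta)$. Apply (11), with the two arguments exchanged, for each $y\le2K+1$. This gives bounded functions $G_a$, zero for $y>2K+1$, such that

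$$\Big|\Phi(y,\theta,\theta')-\sum_{a=1}^DG_a(y,\theta')(\theta-\theta')^a\Big|\le\frac14|\theta-\theta'|^{\kappa+1}.$$

We increase $D$ here if necessary, and this is the value used in Algorithm 1. Let $\xi_{ia}=G_a(y_i,\theta_i)-EG_a(y_i,\theta_i)$. Apply the last inequality both to $\Phi(y_i,\theta,\theta_i)$ and to its expectation, and use (6). For every $\theta\in I$,

$$\frac12|\theta-\theta_i|^{\kappa+1}\le\Phi(y_i,\theta,\theta_i)-\sum_{a=1}^D\xi_{ia}(\theta-\theta_i)^a.\tag{15}$$

The variables $\xi_{ia}$ and $\Psi_b(y_i,\theta_i)$ are bounded, centered and independent across $i$. By Condition 3, Hoeffding's inequality and a union bound, with probability at least $1-1/n$,

$$\Big|\frac1n\sum_ix_i^\alpha\xi_{ia}\Big|\le\eta,\qquad\Big|\frac1n\sum_ix_i^\alpha\Psi_b(y_i,\theta_i)\Big|\le\eta\qquad(a,b,|\alpha|\le D).\tag{16}$$

This event does not involve the iterates, and the rest of the proof is deterministic on it.

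*Step 2: one iteration.* Suppose that $\|X\tilde\beta\|_\infty\le B$ and that $v=\beta^*-\tilde\beta$ has $\|v\|_1\le L$. This holds initially, because $\|\beta^*\|_1\le\sqrt s\|X\beta^*\|_n/\rho$.

The program is feasible. Take $w_a(x)=(x^Tv)^a$, whose coefficients have $\ell_1$ norm at most $L^a$. With point masses at the $\theta_i$, the left side of (7) is zero, and (16) bounds the left side of (8) by $\eta L^a$. Rounding the $\theta_i$ to the grid changes each left side by at most $1/n$, provided the mesh constant is small.

Now take any feasible solution. Expanding $(\theta_i-\theta)^b=\{x_i^Tv-(\theta-\tilde\theta_i)\}^b$ and using (8) gives

$$\Big|\frac1n\sum_i\int\Phi(y_i,\theta,\theta_i)\,d\nu_i\Big|\le\sum_{b=1}^D\Big\{\eta(2L)^b+\frac{(1+L)^b}n\Big\}.$$

Set $w_0=1$. By (7) and $|x_i^Tv|\le2B$,

$$\int(\theta-\theta_i)^a\,d\nu_i=\sum_{l=0}^a\binom al w_l(x_i)(-x_i^Tv)^{a-l}+O(1/n).$$

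The sum on the right is one polynomial of degree $a$, the same for all $i$, evaluated at $x_i$. Its coefficients have $\ell_1$ norm at most $(2L)^a$. By (16),

$$\Big|\frac1n\sum_i\xi_{ia}\int(\theta-\theta_i)^a\,d\nu_i\Big|\le\eta(2L)^a+\frac Cn .$$

Integrating (15) against $\nu_i$ and averaging over $i$, we obtain

$$\frac1n\sum_i\int|\theta-\theta_i|^{\kappa+1}d\nu_i\le C(1+L)^D(\eta L+1/n)=\varrho(L)^{\kappa+1}.$$

Since $\kappa+1\ge2$, Jensen's inequality gives $\|\bar\theta-X\beta^*\|_n\le\varrho(L)$.

Thus $\beta^*$ is feasible in the $\ell_1$ minimization. Let $v'$ be the error of its solution. Minimality gives $\|v'_{S^c}\|_1\le\|v'_S\|_1$, and hence $\|v'\|_1\le2\sqrt s\|v'\|_2$. By the triangle inequality and Condition 2,

$$\|Xv'\|_n\le2\varrho(L),\qquad\|v'\|_2\le2\varrho(L)/\rho,\qquad\|v'\|_1\le4\sqrt s\,\varrho(L)/\rho.\tag{17}$$

The hypothesis of this step therefore holds at the next iteration.

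*Step 3: convergence.* Write $L_0=\sqrt sB/\rho$, $\varrho_t=\varrho(L_{t-1})$ and $L_t=4\sqrt s\,\varrho_t/\rho$. Conditions 2 and 3 imply $\rho\le B$, so $L_0\ge1$. If $L_{t-1}\le L_0$, the sample size condition gives

$$L_t\le C\{\eta\,s^{(D+\kappa+2)/2}\}^{1/(\kappa+1)}\le1 .$$

Hence $L_t\le1$ for all $t\ge1$.

Put $\varrho_*=(\sqrt s\,\eta)^{1/\kappa}\le1$. Then $\varrho_*^{\kappa+1}\ge\varrho_*^{2\kappa}=s\eta^2\ge1/n$. For $t\ge1$,

$$\varrho_{t+1}^{\kappa+1}\le C(\sqrt s\,\eta\,\varrho_t+1/n)\le C\varrho_*^\kappa\max(\varrho_t,\varrho_*).$$

The numbers $z_t=\max(\varrho_t/\varrho_*,1)$ therefore satisfy $z_{t+1}\le(Cz_t)^{1/2}$, with $z_1\le C\sqrt n$. After $\lceil\log n\rceil$ further iterations, $z_t\le C$. The error bound now follows from (17). The selection statement follows because the $\ell_\infty$ error is at most the $\ell_2$ error. ∎
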